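# A short proof of the privacy condition for symmetric log-concave mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

The amount of noise that a private query answer needs is known exactly when the noise density is symmetric and log-concave. Vinterbo (2022) gave a necessary and sufficient condition for $(\epsilon,\delta)$-differential privacy in terms of the distribution function and one threshold. We give a short, self-contained proof of this condition in full generality. The proof integrates a single pointwise inequality between densities, which handles all pairs of neighboring databases at once. It uses no derivatives, Neyman–Pearson lemma, quantile functions or convex duality. Bounded supports and infinite thresholds need no separate treatment.

## 1 INTRODUCTION

People who contribute records to a database rarely see what is computed from them. They depend on guarantees made by others, and such guarantees are easier to trust when their proofs are easy to check.

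One such guarantee is $(\epsilon,\delta)$-differential privacy (Dwork et al., 2006a,b), which limits how far one record can move the probability of any output event. For a real-valued query it is usually obtained by adding noise to the answer. Noise costs accuracy, so one wants to know exactly which noise scales suffice.

Balle and Wang (2018) settled this for Gaussian noise, and Vinterbo (2022, Lemma 1) for every symmetric log-concave density. The latter proof goes through eight auxiliary lemmas. It attaches a likelihood ratio threshold to each possible difference between query values, separates cases by how the supports overlap, and differentiates through the threshold to find the worst difference. The shortest alternative we know of, which Vinterbo also points out, uses the hypothesis testing and duality theory of Dong et al. (2022).

We show that neither apparatus is needed. Section 5 compares the arguments and credits the ideas we use.

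### 1.1 Summary of findings

Our contribution is a proof of Theorem 1, which is Vinterbo's condition with unchanged hypotheses and conclusions. It rests on two facts.

- For a log-concave density $f$ and $0\le h\le\Delta$, the amount by which $f(y)$ exceeds $e^\epsilon f(y+h)$ is bounded, at every point $y$, by one function that does not depend on $h$ (Lemma 2).
- That function vanishes to the left of a threshold and is a difference of two densities to the right of it. Its integral is the expression in Theorem 1.

The complete argument is in Appendices A.1 and A.2 and relies on no outside result. Vinterbo's paper also stated a multidimensional extension, which its author has withdrawn. Section 4 shows by example that this extension is false.

## 2 PRELIMINARIES

We fix the notation and the definitions used below.

### 2.1 Log-concave densities

A density is *log-concave* if it has the form $f=e^{-\psi}$ with $\psi:\mathbb R\to(-\infty,\infty]$ convex. It is *symmetric* if $\psi$ is also even. In that case $\psi$ is smallest at $0$, and the distribution function $F$ is continuous and satisfies $1-F(x)=F(-x)$. We set $F(-\infty)=0$ and $[u]_+:=\max\{u,0\}$.

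### 2.2 Differential privacy

Databases that differ in one record are *neighbors*. This relation is symmetric, and we assume that some pair of neighbors exists.

**Definition 1.** A real-valued query $q$ has *global sensitivity* $\Delta:=\sup|q(d)-q(d')|$, where $d,d'$ range over neighbors. The supremum need not be attained.

**Definition 2** (Dwork et al., 2006a,b). A mechanism $M$ is *$(\epsilon,\delta)$-differentially private* if
$$\Pr(M(d)\in S)\le e^\epsilon\Pr(M(d')\in S)+\delta$$
whenever $d,d'$ are neighbors and $S$ is measurable.

Multiplying the output of a mechanism by a positive constant does not affect this property.

## 3 THE ONE-DIMENSIONAL CASE

### 3.1 The privacy condition

This is the result we prove.

**Theorem 1** (Vinterbo, 2022, Lemma 1). *Suppose that $X$ has a symmetric log-concave density $f=e^{-\psi}$ with support $\{f>0\}=(-a,a)$, $a\in(0,\infty]$, and distribution function $F$. Let $q$ be a real-valued query of global sensitivity $\Delta\in[0,\infty)$, and let $s>0$ and $\epsilon,\delta\ge0$. The mechanism $q(d)+sX$ is $(\epsilon,\delta)$-differentially private if and only if*
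$$F\Big(\frac{\Delta-t}{s}\Big)-e^\epsilon F\Big(-\frac ts\Big)\le\delta,\tag{1}$$
*where*
$$t:=\sup\Big\{z<as \;\Big|\; \psi\Big(\frac zs\Big)-\psi\Big(\frac{z-\Delta}{s}\Big)\le\epsilon\Big\}.\tag{2}$$
*If (1) holds at scale $s$, then it holds at every scale $s'>s$, with $t$ computed at $s'$.*

**Remark 1.** The set in (2) contains $0$, because $\psi$ is smallest there. Points $z\le-as$, where the difference would read $\infty-\infty$, therefore have no effect on $t$. The value $t=\infty$ is allowed, and it makes the left side of (1) zero. ◁

### 3.2 A pointwise bound

Privacy must hold for every shift of size at most $\Delta$, while (1) mentions only the shift $\Delta$. The next inequality passes from one to the other before anything is integrated.

**Lemma 2.** *Let $f$ be a log-concave density, $\epsilon\ge0$ and $0\le h\le\Delta$. Then for every $y\in\mathbb R$,*
$$f(y)\le e^\epsilon f(y+h)+\big[f(y)-e^\epsilon f(y+\Delta)\big]_+ .\tag{3}$$

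Integrating (3) over an event gives the inequality in Definition 2, with an additive term at most the integral of the bracket over $\mathbb R$. That integral turns out to be the left side of (1). Thresholds for the smaller shifts $h$ never appear.

**Remark 2.** Keeping the threshold fixed also avoids a regularity problem, since $t$ can jump between finite values. Take $s=\epsilon=1$ and $\psi(x)=\max\{|x|,\,2|x|-10\}+\text{const}$. Then $t=10$ for $\Delta=1$, but $t=(1+\Delta)/2$ for $1<\Delta<10$. An argument that differentiates $t$ has to account for such points. ◁

## 4 THE MULTIDIMENSIONAL CASE

Lemma 8 of Vinterbo (2022) asserted that (1) also characterizes privacy in $\mathbb R^n$ when the noise density is proportional to $f(\|x\|)$ and sensitivity is measured in the same norm. Theorem 9 there specialized this to the $p$-norm and independent Subbotin coordinates, with density proportional to $e^{-|x|^p/p}$. An update to that paper withdraws both. The following shows that the statements themselves fail, so that Theorem 1 is the main result available to be proved.

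**Proposition 3.** *Let $n=2$, $s=\Delta=1$, $\epsilon=0$ and $\delta=0.6$. In each of the following cases, (1) holds but some query of sensitivity $1$ gives a mechanism that is not $(\epsilon,\delta)$-differentially private:*

1. *independent uniform coordinates on $(-1,1)$, with the $\infty$-norm;*
2. *independent Subbotin coordinates, with the $p$-norm, for all sufficiently large $p$.*

## 5 BACKGROUND AND OTHER RELATED WORKS

Expressing the least admissible $\delta$ for two densities as the integral of a positive part is standard (Barthe and Olmedo, 2013; Balle and Wang, 2018). So is the monotone likelihood ratio property of log-concave densities, and our proof of it in Lemma 4 is the usual one (Saumard and Wellner, 2014). Vinterbo (2022) combines these two facts to identify a half-line as the worst event. The first step of our proof is a condensed form of that idea, applied to the single shift $\Delta$. What we remove is the case analysis of supports and the differentiation of the threshold.

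The route through Dong et al. (2022, Propositions A.3 and 2.12) also starts from monotone likelihood ratios. To reach Theorem 1 along it, one has to

1. apply the Neyman–Pearson lemma to obtain the trade-off function $\alpha\mapsto F(F^{-1}(1-\alpha)-h)$ for each shift $h$;
2. compare these functions as $h$ varies;
3. convert the extreme one into $(\epsilon,\delta)$ guarantees by convex conjugation;
4. show that the supremum defining the conjugate is given by the threshold (2).

Step 4 amounts to the sign check that we also make. Steps 1–3, together with the proofs of the results they invoke, are replaced here by integrating (3) and testing one half-line. The trade-off theory yields more than Theorem 1, and Awan and Dong (2022) and Glasserman (2026) develop it further for log-concave noise.

The principle that the largest shift is the worst is also known. Sommer et al. (2021, Theorem 15) establish it for symmetric decreasing noise on a grid, and motivate it by comparing privacy losses output by output. This is the closest precedent we know for Lemma 2, which can be read as a compact form of that comparison. Related monotonicity statements appear in Wei et al. (2026, Lemma 4.2) for a family of spherical densities, and in Zhang et al. (2026, Lemma 3.5) for Subbotin noise. Zhang et al. also derive the one-dimensional condition for the Subbotin family from a tail integral, and observe that in higher dimensions the direction of the shift matters. The first example in Proposition 3 is an instance of the calculation for uniform noise in Awan and Dong (2022, Proposition 4.6).

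## 6 SUMMARY AND DISCUSSION

We proved the exact privacy condition for symmetric log-concave noise from two elementary inequalities, (3) and (4). The condition is Vinterbo's, and the underlying ideas have the precedents named above. Our contribution is an arrangement of them that needs only one threshold and no property of it beyond its definition.

The proof also shows what each hypothesis does. Unimodality alone makes the largest shift the worst. Log-concavity makes the worst event a half-line. Symmetry makes the two directions of shift equivalent.

## A POSTPONED PROOFS

### A.1 A known result we use

**Lemma 4** (Monotone likelihood ratio). *If $f$ is a log-concave density, $x<z$ and $\Delta\ge0$, then*
$$f(x-\Delta)\,f(z)\le f(x)\,f(z-\Delta).\tag{4}$$

**Proof of Lemma 4.** We may assume that the left side is positive. With $\theta=\Delta/(z-x+\Delta)$, convexity gives
$$\psi(x)\le(1-\theta)\,\psi(x-\Delta)+\theta\,\psi(z),\qquad \psi(z-\Delta)\le\theta\,\psi(x-\Delta)+(1-\theta)\,\psi(z).$$
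Adding the two inequalities gives (4). ∎

### A.2 Proofs from Section 3

**Proof of Lemma 2.** Since $y+h$ lies between $y$ and $y+\Delta$, convexity of $\psi$ gives $f(y+h)\ge f(y)$ or $f(y+h)\ge f(y+\Delta)$. In the first case (3) holds because $e^\epsilon\ge1$. In the second, $f(y)-e^\epsilon f(y+h)\le f(y)-e^\epsilon f(y+\Delta)$. ∎

**Proof of Theorem 1.** Dividing $q$, $\Delta$, $t$ and the output by $s$ reduces the equivalence to the case $s=1$. Let $\delta^*$ be the left side of (1), and put $g(x):=f(x-\Delta)-e^\epsilon f(x)$. By Remark 1,
$$t=\sup\{z\mid f(z)>0,\ g(z)\le0\}.$$

*The sign of $g$.* If $x>t$, then $f(x)=0$ or $g(x)>0$, so $g(x)\ge0$. If $x<t$, there is a $z>x$ with $f(z)>0$ and $g(z)\le0$. By (4),
$$f(x-\Delta)f(z)\le f(x)f(z-\Delta)\le e^\epsilon f(x)f(z),$$
so $g(x)\le0$. Therefore
$$\int_{\mathbb R}[g]_+=\int_t^\infty g=F(\Delta-t)-e^\epsilon F(-t)=\delta^*.\tag{5}$$

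*Sufficiency.* The last term of (3) is $[g(y+\Delta)]_+$. Integrating (3) over a measurable set $T$ and using (5) gives
$$\Pr(X\in T)\le e^\epsilon\Pr(X-h\in T)+\delta^*\tag{6}$$
for $0\le h\le\Delta$. Since $X$ is symmetric, replacing $T$ by $-T$ extends (6) to $|h|\le\Delta$. For neighbors $d,d'$ and an event $S$, take $h=q(d)-q(d')$ and $T=S-q(d)$. Then (6) is the inequality in Definition 2 with $\delta^*$ in place of $\delta$. So (1) implies $(\epsilon,\delta)$-differential privacy, and it does so for every query of sensitivity at most $\Delta$.

*Necessity.* For neighbors $d,d'$ with $h=q(d)-q(d')$, privacy applied to the event $S=\{x\in\mathbb R\mid x>q(d')+t\}$ says
$$F(h-t)-e^\epsilon F(-t)\le\delta.$$
Choose neighbors with $h\to\Delta$. Continuity of $F$ gives (1).

*Larger scales.* Suppose that (1) holds at a scale $s>0$, and let $s'>s$. The query $(s/s')q$ has sensitivity at most $\Delta$, so $(s/s')q(d)+sX$ is $(\epsilon,\delta)$-differentially private by sufficiency. So is its multiple $q(d)+s'X$. By necessity, (1) holds at $s'$. ∎

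### A.3 Proofs from Section 4

**Proof of Proposition 3.** Let $\mathbf X$ be the noise vector and $S:=\{x\in\mathbb R^2\mid\max(x_1,x_2)>1\}$. Let the query equal a vector $v$ of norm $1$ on one database and $0$ on all others. Privacy with $\epsilon=0$ requires
$$\Pr(v+\mathbf X\in S)-\Pr(\mathbf X\in S)\le0.6.\tag{7}$$

In case 1 we have $t=1$, and the left side of (1) is $F(0)-F(-1)=1/2$. For $v=(1,1)$, the left side of (7) is $3/4$.

In case 2, write $F_p$ for the Subbotin distribution function. As $p\to\infty$, the densities converge almost everywhere to the uniform density on $(-1,1)$. By Scheffé's lemma, $F_p$ converges uniformly to the uniform distribution function. Here $t=1/2$, so the left side of (1) is $F_p(1/2)-F_p(-1/2)$, which tends to $1/2$. For $v=2^{-1/p}(1,1)$, the left side of (7) is $F_p(1)^2-F_p(1-2^{-1/p})^2$, which tends to $3/4$.

Thus (1) holds and (7) fails in case 1, and also in case 2 once $p$ is large enough. ∎
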